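# Three lines per corner: exact recovery and optimal angle policies in nonnegative total variation tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel learning can train a random policy for choosing the angles of an X-ray scan, with a nonnegative total variation reconstruction at the lower level. We ask when such a policy reaches zero error, and answer this for convex polygons in the continuum with noise-free data. For angles in general position, the answer is decided at the corners. Recovery fails if some vertex lies on fewer than three measured supporting lines, however many angles are used. It succeeds if every vertex lies on three well separated ones and the total number of angles is large. This yields the exact exponential failure rate of every atomless policy, and the policies that optimize this rate. For an $m$-gon, $4m$ suitable angles from any sufficiently fine pool give exact recovery, while $3m/2$ are needed in general position. For a triangle, six angles in general position suffice and four do not.

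## 1 Introduction

When only a few projections of an object can be measured, the choice of angles matters. Staudigl, Weissmann and van Leeuwen [20] treat this choice as a stochastic bilevel problem. A policy $p$ draws a set $\Theta$ of $k$ angles, noisy projections $D_\theta$ of an image $X$ are recorded, and the lower level computes

$$
u^*\in\operatorname*{argmin}_{u\ge0}\ \frac12\sum_{\theta\in\Theta}\|K_\theta u-D_\theta\|^2+\tau J_{\lambda,\nu}(u). \tag{1.1}
$$

Here $K_\theta$ is the Radon transform at angle $\theta$. The regularizer combines a Tikhonov term with smoothed total variation. On a field of view $\Omega$, its continuum form is

$$
J_{\lambda,\nu}(u)=\frac\lambda2\|u\|_2^2+\int_\Omega\sqrt{|\nabla u|^2+\nu^2}\,dx+|D^su|(\mathbb R^2).
$$

The upper level adjusts the policy and the regularization parameters to reduce the expected error.

**Example 1.1 (Triangles).** In [20, Section 8.3.2] the images are triangles of fixed shape and orientation. The policy draws $k=6$ angles without replacement from an equispaced pool of 64. The learned policy clearly outperforms the uniform one. ◇

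The theory in [20] concerns the optimization method and does not describe the best policy. We study the question raised by the example: *which angles, and which policies, make the reconstruction exact when the noise vanishes?*

### 1.1 Challenges and related literature

Measuring parallel to every side of a convex polygon gives exact recovery. A fixed pool will usually miss these directions, and an atomless policy misses them almost surely. For other directions the corners are the difficulty, because total variation has no square-integrable subgradient at a corner (cf. [6]). The usual source conditions therefore fail.

The sign constraint in (1.1) provides a substitute. Let $\ell,\ell'$ be affine functions vanishing on the two sides at a vertex, and let $t_1,t_2,t_3$ vanish on three supporting lines through it. Partial fractions give

$$
\frac{\ell\,\ell'}{t_1t_2t_3}=\frac{c_1}{t_1}+\frac{c_2}{t_2}+\frac{c_3}{t_3}. \tag{1.2}
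$$

The left side vanishes on both sides of the corner and has the $1/r$ growth that a corner requires. The right side can be tested against the data. Its poles are not integrable, but a nonnegative image with the correct projections has little mass near them.

**Exact recovery.** Candès, Romberg and Tao [5] popularized exact total variation reconstruction of pixel images. In the continuum, Holler and Wirth [14] recover images with axis-parallel edges from Fourier data by anisotropic total variation. Dossal, Duval and Poon [9] recover point masses from radial Fourier lines. For isotropic total variation, De Castro, Duval and Petit [7] prove stability under a source condition and describe identifiability as mostly open.

For random angles, Alberti, Felisi, Santacesaria and Trapasso [2] recover wavelet-sparse images. Their error bounds for cartoon-like images decay algebraically in $k$. Gardner and McMullen [12] determine a convex body from four suitable X-rays, but only among convex bodies. We know of no published exact recovery theorem for isotropic total variation that covers corners and finitely many angles in general position.

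**Choice of angles.** Edges are most visible to rays tangent to them [18], and recent design methods use edge information [8, 13]. The influence of state constraints on optimal designs is studied computationally in [19].

**Tools.** Certifying perimeter inequalities by vector fields is classical [4]. Sums of ridge functions with prescribed signs are the certificates for additive sets [11]. Our auxiliary lemmas use moment conditions as in [16], John's chord map [15], and the potential method for weighted Poincaré inequalities [10].

### 1.2 Main contributions and outline

Let $P$ be a convex $m$-gon. If $\lambda+\nu>0$, exact recovery requires every side direction (Proposition 3.2). For $\lambda=\nu=0$ we prove the following.

1. Three well separated supporting directions at every vertex give exact recovery once the design is large enough. The remaining directions are arbitrary (Theorem 5.3). In general position, two at some vertex never suffice (Theorem 5.5).
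2. There are explicit designs of at most $4m$ directions that recover $P$ and can be drawn from any sufficiently fine pool. For a triangle they have six directions, which is the budget of Example 1.1 (Theorem 6.1).
3. Under an atomless policy the failure probability is $(q(p)+o(1))^k$ with an explicit $q(p)$, and minimizing $q$ is a linear program (Theorem 7.1 and Corollary 7.2).

Sections 2 and 3 fix the setting, and Section 4 gives a criterion for recovery. Sections 5 and 6 treat many and few angles. Section 7 turns to policies, and Section 8 concludes. Auxiliary results are proved in Appendix A.

## 2 Notation and Preliminaries

A *direction* is an element of $\mathbb T=\mathbb R/\pi\mathbb Z$. A *design* is a nonempty finite set $\Theta\subset\mathbb T$. Let $l_\theta$ be a linear form of norm one that is constant on lines of direction $\theta$, and put $K_\theta u(t)=\int_{\{l_\theta=t\}}u\,d\mathcal H^1$. A *ridge sum* is a function $\sum_{\theta\in\Theta}\phi_\theta\circ l_\theta$. By the Vandermonde determinant, every polynomial of degree less than $|\Theta|$ is a ridge sum.

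We write $\mathrm{TV}(u)=|Du|(\mathbb R^2)$ and $\operatorname{Per}F=\mathrm{TV}(1_F)$. Besides the coarea and Gauss–Green formulas, we use two facts about a bounded set $F$ of finite perimeter [3, 17]:

- Intersecting $F$ with a convex set does not increase its perimeter.
- The lines of a fixed direction that meet $F$ in positive length have measure at most $\frac12\operatorname{Per}F$.

Throughout, $P$ is an open convex polygon with vertex set $\mathcal V$, $m=|\mathcal V|$, and interior angles $\alpha_A\in(0,\pi)$. For a side $e$, let $\mathbf n_e$ be the outer normal and $\ell_e$ the signed distance to its line, positive on $P$. At a fixed vertex $A$ we write $\mathbf n,\mathbf n',\ell,\ell'$ for these objects, and $W_A=\{\ell\ge0,\ \ell'\ge0\}$. We fix a disc $\mathbb B$ with closure in $P$ and put

$$
d(x)=\operatorname{dist}(x,\partial P),\qquad \rho(x)=\operatorname{dist}(x,\mathcal V).
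$$

Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

For small $t>0$, the *collar* $\{x\notin\mathcal V:d(x)\le t\rho(x)\}$ has one component for each side. A point $x$ in the component of $e$ has its nearest boundary point $\bar x$ inside $e$. The segment $[x,\bar x]$ stays in the collar, $\rho\asymp\rho(x)$ along it, and $\ell_{e'}(x)\ge c\rho(x)$ for all $e'\ne e$.

For bounded $v\in BV(\mathbb R^2)$ with inner and outer traces $v^{\rm in},v^{\rm out}$ on $\partial P$, define the sublinear functional

$$
Q(v)=|Dv|(\mathbb R^2\setminus\partial P)+\int_{\partial P}(v^{\rm in}-v^{\rm out})\,d\mathcal H^1 .
$$

Then

$$
\mathrm{TV}(1_P+\tau v)=\operatorname{Per}P+\tau Q(v)\qquad\text{if }0\le2\tau\|v\|_\infty\le1. \tag{2.1}
$$

Suppose that, in suitable coordinates, $P$ coincides with $\{x_2<0\}$ near the compact support of $v$. If $v$ is Lipschitz with $\partial_2v\le0$ on both open half-planes, then

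$$
Q(v)=\int(|\nabla v|+\partial_2v)\,dx\le\int\frac{(\partial_1v)^2}{2|\partial_2v|}\,dx, \tag{2.2}
$$

with the convention $0/0=0$.

The first lemma reproduces given projections by a function supported inside $P$. Write $I_\theta$ for the open interval $l_\theta(P)$.

**Lemma 2.1.** *Fix a design and compact intervals $I'_\theta\subset I_\theta$. Let $v\in L^1$ have compact support, with each $K_\theta v$ Lipschitz and supported in $I'_\theta$. Then some Lipschitz function $\tilde v$ with compact support in $P$ satisfies*

$$
K_\theta\tilde v=K_\theta v\quad(\theta\in\Theta),\qquad \|\tilde v\|_{W^{1,1}}\le C\sum_{\theta\in\Theta}\|(K_\theta v)'\|_1,
$$

*where $C$ does not depend on $v$.*

*Proof.* See Appendix A.1. ∎

## 3 Problem Formulation

### 3.1 The noise-free policy problem

Let $\Omega$ be an open disc containing $\overline P$. We call $u\in BV(\mathbb R^2)$ *feasible* if $u\ge0$, $u=0$ outside $\Omega$, and $K_\theta u=K_\theta1_P$ for all $\theta\in\Theta$. Minimizing $J_{\lambda,\nu}$ over feasible images is the standard vanishing-noise limit of (1.1); see [1].

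**Definition 3.1.** The design $\Theta$ *recovers* $P$ if $1_P$ is the unique feasible minimizer of $J_{\lambda,\nu}$.

Adding directions preserves recovery. For a policy $p$ and a budget $k$, our hyperobjective is

$$
h_k(p)=\mathbb P(\Theta\text{ does not recover }P).
$$

By compactness in $BV$, the failing $k$-tuples form a countable union of closed sets, so this is well defined. Minimizers are uniformly bounded in $L^2$. The mean square error of the worst minimizer is therefore at most $Ch_k(p)$, and it vanishes exactly when $h_k(p)=0$.

All criteria below are unaffected by translating or dilating $P$ within $\Omega$, or by changing its gray value. They therefore apply to random images as in Example 1.1.

**Proposition 3.2.** *A design containing all side directions recovers $P$, for all $\lambda,\nu\ge0$. If $\lambda+\nu>0$, no other design does.*

*Proof.* See Appendix A.2. ∎

This settles the case of positive parameters.

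**Standing Hypothesis.** From now on $\lambda=\nu=0$, so that $J_{\lambda,\nu}=\mathrm{TV}$.

### 3.2 Supporting directions

**Definition 3.3.** A direction *supports* the vertex $A$ if the line through $A$ in that direction meets $\overline P$ only at $A$. A *supporting form* is an affine function that vanishes on this line and is positive on $P$. A direction is *generic* if no line in that direction contains two vertices.

The directions supporting $A$ form an open arc $S_A$ of length $\pi-\alpha_A$. The side directions cut $\mathbb T$ into at most $m$ open arcs. All directions in one arc support the same two vertices, and no others.

## 4 Certificates for exact recovery

Because it is nonnegative, a feasible $u$ vanishes almost everywhere outside

$$
H_\Theta=\bigcap_{\theta\in\Theta}l_\theta^{-1}(I_\theta).
$$

Call a ridge sum $\eta$ on $H_\Theta$ *admissible* if each of its terms is integrable on $P$. For feasible $u$, Tonelli's theorem gives $\int u\,|\phi_\theta\circ l_\theta|=\int_P|\phi_\theta\circ l_\theta|<\infty$. Hence

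$$
\int\eta u=\int_P\eta, \tag{4.1}
$$

with absolute convergence, even if $\eta$ is not integrable on $H_\Theta$.

A *weight* is a function $w=\mu(d/\rho)/\rho$, where $\mu:[0,1]\to[0,1]$ is continuous and concave with $\mu(0)=0$ and $\mu(1)=1$.

**Lemma 4.1.** *If $F\subset P$ has finite perimeter and $|F\cap\mathbb B|\le|\mathbb B|/2$, then*

$$
\int_Fw\le C\int_Pd\,w\,|D1_F|
$$

*for every weight $w$, with $C$ independent of $w$ and $F$.*

*Proof.* See Appendix A.3. ∎

**Proposition 4.2.** *For every $L\ge1$ there is $\delta_0=\delta_0(P,L)>0$ with the following property. Let $w$ be a weight. Let $z$ be a locally Lipschitz vector field on $\overline P\setminus\mathcal V$ that equals $\mathbf n_e$ on each side $e$ and satisfies*

$$
1-|z|\ge d\,w/L,\qquad|\operatorname{div}z|\le Lw\qquad\text{in }P. \tag{4.2}
$$

*Let $\eta$ be an admissible ridge sum that is negative on $H_\Theta\setminus\overline P$ and satisfies, for some $0<\delta\le\delta_0$,*

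$$
-\delta w\le\eta-\operatorname{div}z\le\delta w+L\rho^{-1}1_{\{d\le\delta\rho\}}\qquad\text{a.e. in }P. \tag{4.3}
$$

*Then $\Theta$ recovers $P$.*

*Proof.* Constants depend only on $P$ and $L$. In the component of $\{d\le\delta\rho\}$ belonging to $e$, the integral of $1/\rho$ along any line perpendicular to $e$ is at most $C\delta$. Thus

$$
\int_F\rho^{-1}1_{\{d\le\delta\rho\}}\le C\delta\operatorname{Per}F\qquad(F\subset P). \tag{4.4}
$$

Since $z$ is bounded, we may apply the Gauss–Green formula after cutting off near the vertices. It gives $\int_P\operatorname{div}z=\operatorname{Per}P$ and

$$
E(F):=\operatorname{Per}F-\int_F\operatorname{div}z\ge\frac1L\int_Pd\,w\,|D1_F| .
$$

By (4.3) and (4.4), $\int_P\eta=\operatorname{Per}P+O(\delta)$. Multiply $\eta$ by a factor $1+O(\delta)$ so that $\int_P\eta=\operatorname{Per}P$. By (4.2), the bounds (4.3) persist with $\delta w$ replaced by $C\delta w$ and $L$ by $2L$.

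Let $F\subset P$ have finite perimeter, with $0<|F|<|P|$. Then $E(F)>0$. Suppose first that $|F\cap\mathbb B|\le|\mathbb B|/2$. Lemma 4.1 gives $\int_Fw\le CE(F)$, and hence $\operatorname{Per}F\le E(F)+L\int_Fw\le CE(F)$. Together with (4.4), this yields

$$
\int_F(\eta-\operatorname{div}z)\le C\delta E(F).
$$

Otherwise we apply Lemma 4.1 to $P\setminus F$ and obtain the same bound:

$$
\int_F(\eta-\operatorname{div}z)=\int_{P\setminus F}(\operatorname{div}z-\eta)\le C\delta\int_{P\setminus F}w\le C\delta E(F).
$$

For small $\delta_0$ we conclude that $\int_F\eta<\operatorname{Per}F$.

Now let $u$ be feasible and put $U_s=\{u>s\}$. For almost every $s>0$,

$$
\int_{U_s}\eta\le\int_{U_s\cap P}\eta\le\operatorname{Per}(U_s\cap P)\le\operatorname{Per}U_s .
$$

Integrating in $s$ and using (4.1) gives $\operatorname{Per}P\le\mathrm{TV}(u)$. Equality forces almost every $U_s$ to be $\emptyset$ or $P$ up to a null set. Then $u$ is a multiple of $1_P$, and the data fix the multiple. ∎

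## 5 The case of many angles

### 5.1 Three supporting directions

**Definition 5.1.** A design is *$\gamma$-spread* if it has a subset $\Theta_0$ with two properties. Its elements are at distance at least $\gamma$ from each other and from all side directions, and every vertex is supported by at least three of them.

The certificate must change sign exactly on $\partial P$, which approximation alone cannot ensure. The next lemma supplies the exact correction.

**Lemma 5.2.** *Let two directions support the same vertices $A^-,A^+$. Suppose they are at distance at least $\gamma$ from each other and from all side directions. Let $t_1,t_2$ be their supporting forms at $A^-$, scaled so that $t_i(A^+)=1$. If $f$ is $\varepsilon$-Lipschitz on $\partial P$ and $f(A^\pm)=0$, then*

$$
f=\phi_1(t_1)+\phi_2(t_2)\qquad\text{on }\partial P\setminus\{A^\pm\},
$$

*with locally Lipschitz $\phi_i$ on $(0,1)$ satisfying $|\phi_i(t)|+t(1-t)|\phi_i'(t)|\le C(P,\gamma)\,\varepsilon$.*

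*Proof.* See Appendix A.4. ∎

**Theorem 5.3.** *For every $\gamma>0$ there is $k_0=k_0(P,\gamma)$ such that every $\gamma$-spread design with at least $k_0$ directions recovers $P$.*

*Proof.* Constants depend only on $P$ and $\gamma$. The set $H=H_{\Theta_0}$ contains $H_\Theta$ and lies in a closed disc $\Omega_0$ depending only on $P$ and $\gamma$. We use the weight $w=d/\rho^2$.

*Step 1: one corner.* At a vertex $A$, take polar coordinates with $\ell=r\sin\varphi$ and $\ell'=r\sin(\alpha-\varphi)$, where $\alpha=\alpha_A$. Let $t_1,t_2,t_3$ be supporting forms with unit gradient for three directions of $\Theta_0$. Each is a combination of $\ell$ and $\ell'$ with coefficients $\asymp1$, so $t_j\asymp r$ on $W_A$. Put

$$
\eta_A=c_A\frac{\ell\,\ell'}{t_1t_2t_3}.
$$

The products $t_1t_2,t_1t_3,t_2t_3$ span the quadratic forms in $x-A$. Thus (1.2) holds, and $\eta_A$ is an admissible ridge sum.

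On $W_A$ define $z_A=(1-\beta(\varphi))\mathbf n+\beta(\varphi)\mathbf n'$, where

$$
\beta(0)=0,\qquad\beta'(\varphi)=\frac{r\eta_A}{\cos\varphi+\cos(\alpha-\varphi)} .
$$

The numerator depends only on $\varphi$, and the denominator is at least $2\cos^2(\alpha/2)$. Choose $c_A\asymp1$ so that $\beta(\alpha)=1$. Then

$$
\operatorname{div}z_A=\eta_A,\quad\beta\asymp\varphi^2,\quad1-\beta\asymp(\alpha-\varphi)^2,\quad1-|z_A|^2=2\beta(1-\beta)(1-\mathbf n\cdot\mathbf n'). \tag{5.1}
$$

*Step 2: gluing.* Fix smooth functions $\chi_A\ge0$ whose sum is at most one and equals one near $\partial P$. We require that $\chi_A$ vanish near every closed side not containing $A$. In particular, $\chi_A=1$ near $A$. For $z=\sum_A\chi_Az_A$ we have

$$
\operatorname{div}z=\sum_A\chi_A\eta_A+R,\qquad R=\sum_A\nabla\chi_A\cdot z_A .
$$

The function $R$ vanishes near the vertices. Near a side $e$ it equals $\sum_A\nabla\chi_A\cdot(z_A-\mathbf n_e)=O(d^2)$. Its extension by zero outside $P$ therefore has bounded $C^{1,1}$ norm.

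On $P\cap\operatorname{supp}\chi_A$ we have $r\asymp\rho$ and $\min(\ell,\ell')\asymp d$. By (5.1), $z=\mathbf n_e$ on each side and (4.2) holds.

*Step 3: the exterior.* Choose a small $r_0>0$ and a smooth cutoff $0\le\zeta\le1$ that equals one within distance $r_0$ of $P$ and vanishes beyond distance $2r_0$. The forms $t_j$ at $A$ are bounded below on the support of $\zeta(1-\chi_A)$. Hence, for a constant $M$ to be fixed,

$$
g=R-\zeta\sum_A(1-\chi_A)\eta_A-M\operatorname{dist}(\cdot,P)^2
$$

has bounded norm in $C^{1,1}(\Omega_0)$. The function $\eta^0=\sum_A\eta_A+g$ equals $\operatorname{div}z$ on $P$. We claim that, for large $M$,

$$
\eta^0\le-c\,d/\rho^2\qquad\text{on }H\setminus\overline P. \tag{5.2}
$$

Let $x\in H\setminus\overline P$, and suppose first that $d(x)<r_0$. Then $\eta^0\le\sum_A\chi_A\eta_A$ and $\sum_A\chi_A=1$ at $x$. If $\chi_A(x)\ne0$, then $d(x)=\operatorname{dist}(x,W_A)$, so we may assume $\ell(x)<0$. Since $t_1(x)>0$, we have $\ell'\ge c|\ell|$. It follows that $\ell'\ge cr$ and $d\le C|\ell|$, and so $\eta_A(x)\le-cd/\rho^2$.

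Next suppose $d(x)\ge r_0$. Within $H$, the function $\eta_A$ is positive only on $W_A$, where it is at most $C/r$. So $\eta^0(x)\le C-Mr_0^2$, and a large $M$ gives (5.2).

*Step 4: approximation and correction.* Let $\varepsilon>0$. Bounded sets of $C^{1,1}(\Omega_0)$ are precompact in $C^1(\Omega_0)$, where polynomials are dense. So there is $k_0=k_0(P,\gamma,\varepsilon)\ge2$ such that $\|g-q\|_{C^1}\le\varepsilon$ for a polynomial $q$ of degree less than $k_0$. If $|\Theta|\ge k_0$, then $q$ is a ridge sum.

Since $|\Theta_0|\ge3m/2>m$, two directions of $\Theta_0$ support the same vertices $A^\pm$. Add an affine function of size $O(\varepsilon)$ to $q$ so that $f=g-q$ vanishes at $A^\pm$. Lemma 5.2 gives a ridge sum $\psi$ that equals $f$ on the open sides and satisfies $|\psi|\le C\varepsilon$ on $H$.

On a narrow collar the forms in that lemma satisfy $t_i(1-t_i)\ge c\rho$, so $|\nabla\psi|\le C\varepsilon/\rho$ there. Integrating along $[\bar x,x]$ in the collar, and using the uniform bound elsewhere, we find

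$$
|f-\psi|\le C\varepsilon\,d/\rho\le C\varepsilon\,d/\rho^2\qquad\text{on }H.
$$

For small $\varepsilon$, the admissible ridge sum

$$
\eta=\sum_A\eta_A+q+\psi=\eta^0-(f-\psi)
$$

is negative on $H\setminus\overline P$ by (5.2), and it satisfies (4.3). Proposition 4.2 applies. ∎

**Remark 5.1.** All large equispaced designs are $\gamma$-spread for a fixed $\gamma$. Hence $k$ equispaced angles recover $P$ for every sufficiently large $k$. ◇

### 5.2 Two supporting directions

To prove failure we cut off a corner at many scales at once. The missing mass along each measured line that enters $P$ at the corner is restored where that line leaves $P$. The next lemma shows that this costs almost nothing.

**Lemma 5.4.** *Suppose $\Theta$ does not contain the horizontal direction, and form $Q$ for the half-plane $\{x_2<0\}$. Given $\theta\in\Theta$, $b\in\mathbb R$ and $\varepsilon>0$, there is a bounded, compactly supported $y\in BV$ with $y\ge0$ on $\{x_2>0\}$ and $Q(y)\le\varepsilon$. Its projections in the directions of $\Theta$ are Lipschitz, and*

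$$
K_\theta y(0)=b,\qquad K_{\theta'}y(0)=0\quad(\theta'\in\Theta\setminus\{\theta\}).
$$

*Proof.* See Appendix A.5. ∎

**Theorem 5.5.** *Let $\Theta$ consist of generic directions, at most two of which support some vertex $A$. Then there is a feasible $u$ with $\mathrm{TV}(u)<\operatorname{Per}P$. In particular, a design of generic directions that recovers $P$ has at least $3m/2$ elements.*

*Proof.* By (2.1), it suffices to find a bounded $v\in BV$, supported in $\Omega$ and nonnegative outside $P$, with zero projections and $Q(v)<0$.

*Step 1: one scale.* Cut a triangle $\Delta$ from the tip of $W_A-A$ by a line whose direction is not in $\Theta$. Let $\kappa>0$ be the sum of its two legs minus its base, and put $y_A=-1_\Delta$. The projections of $y_A$ in the directions of $\Theta$ are Lipschitz.

If $\theta\in\Theta\setminus S_A$, the line through $A$ in direction $\theta$ leaves $P$ at an interior point $A_\theta$ of a side. Apply Lemma 5.4 in coordinates adapted to that side, with $b=-K_\theta y_A(0)$ and $\varepsilon=\kappa/(2|\Theta|)$. Call the result $y_\theta$. For $0<s\le s_1$, with $s_1$ small, put

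$$
v_s(x)=\frac1s\,y_A\Big(\frac{x-A}s\Big)+\sum_{\theta\in\Theta\setminus S_A}\frac1s\,y_\theta\Big(\frac{x-A_\theta}s\Big).
$$

This scaling preserves $Q$. Hence $Q(v_s)\le-\kappa/2$, and $v_s\ge0$ outside $P$.

Each projection is a finite sum $K_\theta v_s(t)=\sum_if_i((t-a_i)/s)$ with Lipschitz, compactly supported $f_i$. Here we merge the contributions of $A$ and $A_\theta$, so that every $f_i(0)=0$. All offsets $a_i$ lie in $I_\theta$, except the offset of $A$ when $\theta\in S_A$. The exceptional $f_i$ is nonpositive.

*Step 2: many scales.* Put $s_0=s_1e^{-N}$ and $v^N=\int_{s_0}^{s_1}v_s\,ds/s$. By (2.1) and Minkowski's inequality for $\mathrm{TV}$,

$$
Q(v^N)\le-\kappa N/2 .
$$

The projections of $v^N$ are sums of translates of the Lipschitz functions $F_i(t)=\int_{s_0}^{s_1}f_i(t/s)\,ds/s$. These are supported in $|t|\le Cs_1$ and satisfy

$$
F_i'(t)=\frac{f_i(t/s_0)-f_i(t/s_1)}t,\qquad\|F_i'\|_1\le2\int\frac{|f_i(t)|}{|t|}\,dt<\infty. \tag{5.3}
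$$

Thus the gain grows linearly in $N$, while the projections stay bounded in $W^{1,1}$.

*Step 3: restoring the data.* For $\theta\in\Theta\cap S_A$, choose a point $b_\theta\in\Omega$ on the supporting line through $A$ such that

$$
l_{\theta'}(b_\theta)\in I_{\theta'}\qquad\text{for all }\theta'\in\Theta\setminus\{\theta\}.
$$

For $\theta'\notin S_A$ this holds at every point near $A$. There is at most one other supporting direction, and it only selects one of the two half-lines at $A$. So $b_\theta$ exists. This is the only use of the hypothesis on $A$.

Let $F\le0$ be the exceptional term of $K_\theta v^N$. Add to $v^N$ the nonnegative function

$$
-F\big(l_\theta(x-A)\big)\,\zeta_\theta\big(l_{\theta+\pi/2}(x-b_\theta)\big),
$$

where $\zeta_\theta\ge0$ is a fixed narrow bump at zero with integral one. This cancels the exceptional term. By (5.3), the added function is bounded in $W^{1,1}$ uniformly in $N$. For small $s_1$ it is supported in $\Omega$, and its other projections are supported in fixed compact subintervals of the $I_{\theta'}$.

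After these additions Lemma 2.1 applies, with bounds independent of $N$. Subtracting the function it provides gives a bounded $v$ with zero projections. It is nonnegative outside $P$ and satisfies $Q(v)\le-\kappa N/2+C$. Take $N$ large.

The last assertion follows because each generic direction supports exactly two vertices. ∎

## 6 The case of few angles

Theorem 5.3 does not bound the number of angles in terms of $m$. Such a bound holds when the angles are placed close to the side directions.

**Theorem 6.1.** *Fix a direction $\theta_A\in S_A$ for every vertex $A$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every design containing the following directions recovers $P$:*

*(a) for each side, two rotations of its direction, one by an angle in $[\varepsilon,2\varepsilon]$ and one by an angle in $[-2\varepsilon,-\varepsilon]$;*

*(b) for each vertex $A$, two distinct directions within $2\varepsilon$ of $\theta_A$.*

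*For a triangle one may take $\theta_A$ parallel to the opposite side. The six directions in (a) then suffice.*

*Proof.* Constants depend on $P$ and the $\theta_A$, but not on $\varepsilon$ or the design. We first build a field inside $P$. The directions in (a) then bring its divergence to zero across thin boundary layers.

*Step 1: an interior field.* Let $f(t)=(1-t/r_0)_+^5$, with $r_0$ small and fixed. At a vertex $A$, let $s=a\ell+a'\ell'$ with $a,a'>0$ be a supporting form of $\theta_A$, and put $\xi=a\ell/s$. Define

$$
z^0=\sum_ef(\ell_e)\mathbf n_e-\sum_AY_A,\qquad Y_A=\xi f(s/a)\,\mathbf n+(1-\xi)f(s/a')\,\mathbf n' .
$$

At points of $\overline P$ farther than $Cr_0$ from the vertices, at most one term is nonzero and $|z^0|=f(d)$. Within $Cr_0$ of $A$, we have $z^0=\omega\mathbf n+\omega'\mathbf n'$, where

$$
\omega=f(\xi s/a)-\xi f(s/a),\qquad\omega'=f((1-\xi)s/a')-(1-\xi)f(s/a').
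$$

Since $f$ is convex and nonincreasing with $f(0)=1$, we get $0\le\omega\le1-\xi$ and $0\le\omega'\le\xi$. Checking the four extreme cases gives $|z^0|\le1-c\,\xi(1-\xi)$. Therefore, on $\overline P\setminus\mathcal V$,

$$
z^0=\mathbf n_e\text{ on }e,\qquad1-|z^0|\ge c\,d/\rho,\qquad|\nabla^jz^0|\le C\rho^{-j}\quad(j=1,2). \tag{6.1}
$$

Put $\eta^0=\operatorname{div}z^0$. Along a side the tangential derivative of $z^0$ vanishes, so $\eta^0=\partial_{\mathbf n_e}(z^0\cdot\mathbf n_e)\ge c/\rho$ there. By (6.1), there are $c_1>0$ and a narrow collar $\mathcal C$ with

$$
\eta^0\ge2c_1/\rho\qquad\text{on }\overline P\cap\mathcal C. \tag{6.2}
$$

We take $\mathcal C$ so narrow that $s\asymp|x-A|$ on $P\cup\mathcal C$ for every $A$.

*Step 2: ridge approximation.* Each $Y_A$ has the form $Y_0(s)+\ell\,Y_1(s)$. Hence

$$
\eta^0=-\sum_ef'(\ell_e)+\sum_A\big[U_A(s)+\ell\,V_A'(s)\big], \tag{6.3}
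$$

where $sU_A(s)$ and $sV_A(s)$ are $C^3$ on $[0,\infty)$ and vanish for large $s$.

In the first sum, replace $\ell_e$ by an affine function that is $O(\varepsilon)$-close to it and constant along a direction from (a). The directions in (b) have supporting forms $s_i=s+\tau_i\ell$, with $\tau_1\ne\tau_2$ and $|\tau_i|\le C\varepsilon$. Replace the bracket in (6.3) by

$$
U_A(s_1)+\frac{V_A(s_1)-V_A(s_2)}{\tau_1-\tau_2}.
$$

The quotient is an average of $\ell\,V_A'(s+\tau\ell)$ over $\tau$ between $\tau_1$ and $\tau_2$. We obtain an admissible ridge sum $\tilde\eta$ with $|\nabla\tilde\eta|\le C/\rho^2$ on $\mathcal C$ and

$$
\rho|\tilde\eta-\eta^0|+\rho^2|\nabla(\tilde\eta-\eta^0)|\le C\varepsilon\qquad\text{on }\overline P\setminus\mathcal V. \tag{6.4}
$$

*Step 3: boundary layers.* For a side $e=AB$, let $x_e$ be the tangential coordinate, scaled to be $0$ at $A$ and $1$ at $B$. The two directions in (a) have supporting forms

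$$
t_{A,e}=x_e+\Lambda\ell_e,\qquad t_{B,e}=1-x_e+\Lambda'\ell_e,
$$

at $A$ and $B$ respectively. Here $\Lambda,\Lambda'\asymp1/\varepsilon$ and $1/3\le\Lambda/\Lambda'\le3$. On $\overline P$, and on the components of $\mathcal C$ belonging to other sides, we have $x_e\ge-C\ell_e$. So on these sets

$$
t_{A,e}\ge c\,(|x-A|+\ell_e/\varepsilon), \tag{6.5}
$$

and likewise at $B$.

By (6.2) and (6.3), the restriction of $\eta^0$ to $e$ has the form

$$
\frac b{x_e}+\frac{b'}{1-x_e}+R(x_e),
$$

with $b,b'>0$ and $R$ Lipschitz on $[0,1]$. Extend $R$ by its value at $1$ to $[1,\infty)$. Let $b_{\min}$ and $b_{\max}$ be the extremes of all the coefficients $b,b'$. Fix $M\ge2\|R\|_\infty+\operatorname{lip}R$, and fix $T\ge4$ with

$$
\frac{12\,b_{\max}}{T-1}\le\frac{c_1}{2\operatorname{diam}P}.
$$

With a smooth, compactly supported cutoff $0\le\zeta\le1$ that equals one on $[0,T]$, set

$$
\psi^0_{A,e}(t)=\frac bt+\zeta(t)\big[R(t)-M(t-\tfrac12)\big],\qquad\psi^0_{B,e}(t)=\frac{b'}t-\zeta(t)M(t-\tfrac12).
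$$

Then $\psi^0_{A,e}(x_e)+\psi^0_{B,e}(1-x_e)=\eta^0$ on $e$.

The layers of different sides interact, and we now correct for this. Let $\mathcal E$ be the Banach space of locally Lipschitz functions on $(0,\infty)$ that vanish at infinity, with norm $\operatorname{ess\,sup}t^2|\psi'(t)|$. Note that $|\psi(t)|\le\|\psi\|/t$. Let $\mathcal F$ be the Banach space of locally Lipschitz functions on the open sides, with norm $\operatorname{ess\,sup}(\rho|g|+\rho^2|g'|)$.

Let $\mathcal A:\mathcal E^{2m}\to\mathcal F$ send $(\psi_{A,e})$ to the boundary values of $\sum\psi_{A,e}(t_{A,e})$. By (6.5) and $|\nabla t_{A,e}|\le C/\varepsilon$,

$$
\rho\,|\psi(t_{A,e})|+\rho^2\,|\nabla[\psi(t_{A,e})]|\le C\varepsilon\|\psi\| \tag{6.6}
$$

on the components of $\mathcal C$ not belonging to $e$. Thus $\mathcal A=\mathcal A_0+O(\varepsilon)$ in operator norm, where

$$
(\mathcal A_0\psi)|_e=\psi_{A,e}(x_e)+\psi_{B,e}(1-x_e).
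$$

The operator $\mathcal A_0$ does not depend on $\varepsilon$, and a partition of unity on each side gives it a bounded right inverse. By a Neumann series, $\mathcal A$ has a right inverse bounded uniformly in small $\varepsilon$. In view of (6.4), there is $\psi=\psi^0+O(\varepsilon)$ in $\mathcal E^{2m}$ such that the admissible ridge sum

$$
\eta=\tilde\eta-\sum\psi_{A,e}(t_{A,e})
$$

vanishes on the open sides.

For small $\varepsilon$, every component of $\psi$ satisfies

$$
\psi'(t)\le-\frac{b_{\min}}{2t^2}\quad(0<t\le T),\qquad\psi(t)\le\frac{2b_{\max}}t\quad(t\ge1). \tag{6.7}
$$

Moreover, (6.4) and (6.5) give

$$
|\eta|\le C/\rho,\qquad|\eta-\eta^0|\le C\varepsilon/d\qquad\text{in }P. \tag{6.8}
$$

*Step 4: signs.* On the component of $\mathcal C$ belonging to $e=AB$, write

$$
\eta=\Gamma-\psi_{A,e}(t_{A,e})-\psi_{B,e}(t_{B,e}).
$$

By Step 2 and (6.6), $|\nabla\Gamma|\le C/\rho^2$ there. By (6.2), also $\Gamma\ge c_1/\rho$ on the part inside $P$. By symmetry we may assume $x_e\le\frac12$, so that $x_e\asymp\rho$.

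A point $x\in H_\Theta\setminus\overline P$ has $\ell_e<0$ for some $e$, and both $t_{A,e}$ and $t_{B,e}$ are positive at $x$. It therefore lies in the component of $e$. Comparing with $\eta(\bar x)=0$ and using (6.7), we get for small $\varepsilon$

$$
\eta(x)\le\frac{Cd}{\rho^2}-c\Big(\frac1{x_e-\Lambda d}-\frac1{x_e}\Big)\le\Big(C-\frac c\varepsilon\Big)\frac d{\rho^2}<0 .
$$

Now let $x\in P$ lie in the component of $e$. If both forms are at most $T$, the same comparison gives

$$
\eta(x)\ge c\Big(\frac1{x_e}-\frac1{x_e+\Lambda d}\Big)-\frac{Cd}{\rho^2}\ge\Big(\frac c{\varepsilon+d/\rho}-C\Big)\frac d{\rho^2}.
$$

Otherwise both forms are at least $(T-1)/3$. Then (6.7) and the choice of $T$ give $\eta(x)\ge c_1/(2\rho)$. So there are $c_2,t_*>0$, independent of $\varepsilon$, such that

$$
\eta\ge\frac{c_2}\rho\min\Big\{1,\frac d{\varepsilon\rho}\Big\}\qquad\text{on }P\cap\{d\le t_*\rho\}\subset\mathcal C. \tag{6.9}
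$$

*Step 5: a matching field.* Let $0<\kappa<\delta<t_*<1$. Let $\mu$ equal $1$ on $[\delta,1]$, equal $(t/\delta)^\delta$ on $[\kappa,\delta]$, and be linear on $[0,\kappa]$ with $\mu(0)=0$. This function is concave and defines a weight $w$. Writing $t=d/\rho$, put

$$
z=\mathbf n_e+\mu(t)(z^0-\mathbf n_e)
$$

on the component of $\mathcal C$ belonging to $e$, and $z=z^0$ elsewhere. From (6.1) and $|\nabla t|\le2/\rho$ we get

$$
1-|z|\ge c\,d\,w,\qquad|\operatorname{div}z-\mu(t)\eta^0|\le C\,t\mu'(t)/\rho .
$$

Since $t\mu'\le\mu$, condition (4.2) holds with $L$ independent of $\delta$ and $\kappa$.

Given $\delta$, choose $\kappa$ so that $L\mu(\kappa)\le c_2$. Then take $\varepsilon\le\kappa$ so small that (6.8) gives $|\eta-\eta^0|\le\delta w$ wherever $t\ge\kappa$. There are three zones.

- For $t>\delta$, we have $\operatorname{div}z=\eta^0$, so $|\eta-\operatorname{div}z|\le\delta w$.
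- For $\kappa<t<\delta$, we have $\eta^0>0$ and $t\mu'=\delta\mu$. So $\eta\ge\mu\eta^0-\delta w\ge\operatorname{div}z-C\delta w$.
- For $t<\kappa$, estimate (6.9) gives $\operatorname{div}z\le c_2t/(\kappa\rho)\le\eta$.

In the last two zones we also have $\eta-\operatorname{div}z\le C/\rho$. Thus (4.3) holds with $C\delta$ in place of $\delta$, after enlarging $L$ by a fixed factor. For small $\delta$, Proposition 4.2 completes the proof. ∎

**Corollary 6.2.** *Draw $k$ angles without replacement from the pool $\{i\pi/n:0\le i<n\}$. For all $n\ge n_0(P)$, some policy has $h_k(p)=0$ with $k=4m$, and with $k=6$ if $P$ is a triangle. If the pool consists of generic directions and $k<3m/2$, then $h_k(p)=1$ for every policy.*

*Proof.* For $\varepsilon=\pi/n$, the pool contains directions as in Theorem 6.1. Take the uniform policy on a set of $k$ pool angles that includes them. The second claim is Theorem 5.5. ∎

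## 7 Explicit rates and optimal policies

Let $p$ be an atomless probability measure on $\mathbb T$. Independent draws from $p$ are almost surely distinct and generic, so sampling with and without replacement agree. The two theorems of Section 5 determine the failure rate exactly.

**Theorem 7.1.** *For every atomless policy,*

$$
\lim_{k\to\infty}h_k(p)^{1/k}=q(p):=1-\min_{A\in\mathcal V}p(S_A).
$$

*Proof.* Let $A$ minimize $p(S_A)$. With probability $q(p)^k$ no draw supports $A$, and then recovery fails by Theorem 5.5. Hence $h_k(p)\ge q(p)^k$.

For the upper bound, fix $\gamma>0$ and let $\omega(\gamma)$ be the largest mass of an arc of length $2\gamma$. Among the draws at distance at least $\gamma$ from all side directions, select a maximal $\gamma$-separated subset. If the design is not $\gamma$-spread, some vertex $A$ is supported by at most two selected directions. By maximality, every draw in $S_A$ then lies within $\gamma$ of one of these or of a side direction.

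Take a union bound over $A$ and over two indices, and condition on the two corresponding draws. With Theorem 5.3 this gives

$$
h_k(p)\le mk^2\big(q(p)+(m+2)\omega(\gamma)\big)^{k-2}\qquad(k\ge k_0(P,\gamma)).
$$

Let $k\to\infty$ and then $\gamma\to0$. Since $p$ is atomless, $\omega(\gamma)\to0$. ∎

Let $G_P$ be the graph on $\mathcal V$ with one edge for each arc between consecutive side directions, joining the two vertices that the arc supports. Its *fractional edge cover number* $\varrho_P$ is the least total of nonnegative edge weights such that the weights at each vertex sum to at least one.

**Corollary 7.2.** *The uniform policy has $q=\max_A\alpha_A/\pi$. The best value over atomless policies is $1-1/\varrho_P$. It is attained exactly when the masses of the arcs are proportional to an optimal fractional edge cover. For every triangle the best value is $1/3$, attained exactly when each of the three arcs has mass $1/3$.*

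*Proof.* The first claim follows from $|S_A|=\pi-\alpha_A$. In general, $p(S_A)$ is the total mass of the edges at $A$. When $\min_Ap(S_A)>0$, dividing the masses by this minimum gives a cover of total weight $1/\min_Ap(S_A)$. Conversely, normalizing a cover and spreading each weight uniformly over its arc gives an atomless policy. For a triangle, $G_P$ is a 3-cycle, whose unique optimal cover has all weights $1/2$. ∎

**Remark 7.1.** For triangles, the uniform policy has the optimal rate only in the equilateral case. For a right triangle it fails with probability $2^{-k+o(k)}$, against $3^{-k+o(k)}$ for an optimal atomless policy. For every convex polygon, the mean square error of the uniform policy decays at least exponentially in $k$. ◇

## 8 Conclusion

With a sign constraint, total variation recovers convex polygons exactly without measuring along any side. The third supporting line at each corner makes this possible. Counting these lines gives the failure rate of a random policy, and a number of angles linear in the number of vertices is both necessary and sufficient in general position. Three questions remain open.

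- **Five angles.** For a triangle, the least number of generic directions is five or six. We have not decided which.
- **Constants.** We have not estimated $k_0$ or $n_0$. In particular, we do not claim that the pool of 64 angles in Example 1.1 is fine enough.
- **Noise and pixels.** The results concern exact data in the continuum. Theorem 5.5 does not say how large the error is when recovery fails.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 2.1

Put $k=|\Theta|$ and $\Sigma=\sum_\theta\|(K_\theta v)'\|_1$. Enlarge each $I'_\theta$ so that it contains $l_\theta(\overline{\mathbb B})$. Polynomials of degree less than $k$ are ridge sums, so the moments of $v$ of these degrees are $O(\Sigma)$. Match them by a function $v_0$ of norm $O(\Sigma)$ from a fixed finite-dimensional subspace of $C_c^\infty(\mathbb B)$.

The function $K_\theta(v-v_0)$ has vanishing moments of degree less than $k$. It therefore equals $\Phi_\theta^{(k-1)}$ for some $\Phi_\theta$ supported in $I'_\theta$, with $\|\Phi_\theta\|_{W^{k,1}}\le C\Sigma$. Fix $\zeta_\theta\in C_c^\infty(P)$ with $K_\theta\zeta_\theta=1$ on $I'_\theta$, and put

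$$
v_\theta=\Big(\prod_{\theta'\ne\theta}\partial_{\theta'}\Big)\big[(\Phi_\theta\circ l_\theta)\,\zeta_\theta\big].
$$

Here $\partial_{\theta'}$ differentiates along $\theta'$ and is scaled so that $\partial_{\theta'}l_\theta=1$. Then $K_\theta v_\theta=\Phi_\theta^{(k-1)}$, and $K_{\theta'}v_\theta=0$ for $\theta'\ne\theta$. The function $\tilde v=v_0+\sum_\theta v_\theta$ has the required properties. ∎

### A.2 Proof of Proposition 3.2

Suppose all side directions are measured. A feasible $u$ then vanishes outside $P$. Its projection along a side $e$ jumps by $|e|$, so $|D^su|$ has mass at least $|e|$ on that side. Also $\int u=|P|$, which gives $\|u\|_2^2\ge|P|$. Hence

$$
J_{\lambda,\nu}(u)\ge\tfrac\lambda2|P|+\nu|\Omega|+\operatorname{Per}P=J_{\lambda,\nu}(1_P).
$$

Equality forces $Du=0$ in $P$, and thus $u=1_P$.

Now suppose some side direction is not measured. Take coordinates at the midpoint of that side with $P=\{x_2<0\}$ locally. For a fixed nonzero smooth $\chi$ supported near zero, put

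$$
v_s=\chi(x_1)^2\operatorname{sgn}(x_2)\,(1-|x_2|/s)_+ .
$$

By (2.2), $Q(v_s)=O(s^2)$. No measured direction is horizontal, and the factor depending on $x_2$ has mean zero. So each $K_\theta v_s$ is $O(s^2)$ in $C^1$, and it is supported in a fixed compact subinterval of $I_\theta$.

Lemma 2.1 gives $\tilde v_s$ of norm $O(s^2)$ with the same projections. For $v=v_s-\tilde v_s$, the image $1_P+\tau v$ is feasible for small $\tau>0$. The right derivative of $J_{\lambda,\nu}(1_P+\tau v)$ at $\tau=0$ is

$$
\lambda\int_Pv+Q(v)=-\frac{\lambda s}2\int\chi^2+O(s^2)\qquad\text{if }\nu=0,
$$

$$
\lambda\int_Pv+\int_{\partial P}(v^{\rm in}-v^{\rm out})=-2\int\chi^2+O(s)\qquad\text{if }\nu>0.
$$

When $\lambda+\nu>0$, it is negative for small $s$. ∎

### A.3 Proof of Lemma 4.1

Let $v$ be smooth, with mean $v_{\mathbb B}$ over $\mathbb B$. Integration along segments gives

$$
|v(x)-v_{\mathbb B}|\le C\int_{\operatorname{conv}(\{x\}\cup\mathbb B)}\frac{|\nabla v(y)|}{|x-y|}\,dy .
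$$

Since $d$ is concave on $P$, every $y$ in this hull satisfies $|x-y|\le Md(y)$ for a fixed $M\ge1$. We claim that

$$
\int_{P\cap\{|x-y|\le Md(y)\}}\frac{w(x)}{|x-y|}\,dx\le C\,d(y)w(y). \tag{A.1}
$$

If $\rho(y)\ge2Md(y)$, then $\rho(x)\ge\rho(y)/2$ and $d(x)\le(M+1)d(y)$. Concavity of $\mu$ gives $w(x)\le4(M+1)w(y)$, and (A.1) follows.

Otherwise $d(y)w(y)\ge(2M)^{-2}$, because $\mu(t)\ge t$. We have $w(x)\le\sum_A|x-A|^{-1}$, and $|y-A|\ge d(y)$ implies

$$
\frac1{|x-A|\,|x-y|}\le\frac1{d(y)}\Big(\frac1{|x-A|}+\frac1{|x-y|}\Big).
$$

So the left side of (A.1) is bounded by a constant, and the claim follows.

Fubini's theorem now gives $\int_Pw\,|v-v_{\mathbb B}|\le C\int_Pd\,w\,|\nabla v|$. To extend this to $BV$, restrict $x$ to a compact subset of $P$, mollify, and then exhaust $P$. Finally take $v=1_F$ and note that $|v-v_{\mathbb B}|\ge\frac12$ on $F$. ∎

### A.4 Proof of Lemma 5.2

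Constants depend on $P$ and $\gamma$. In the affine coordinates $(t_1,t_2)$,

$$
P=\{0<t_1<1,\ \sigma_-(t_1)<t_2<\sigma_+(t_1)\}.
$$

The maps $\sigma_\pm$ are increasing bi-Lipschitz bijections of $[0,1]$, with $\sigma_-$ convex and $\sigma_+$ concave. Their difference is concave with integral at least $c$, so it is at least $ct(1-t)$. The chord map $T=\sigma_+^{-1}\circ\sigma_-$ is therefore convex and increasing, and

$$
t-T(t)\ge ct(1-t),\qquad T^{-1}(t)-t\ge ct(1-t).
$$

Let $f_\pm(t)$ be the value of $f$ at $(t,\sigma_\pm(t))$, and put $G=f_--f_+\circ T$. This function is $C\varepsilon$-Lipschitz and vanishes at $0$ and $1$. Hence $|G(t)|\le C\varepsilon\,(t-T(t))$. Define

$$
\phi_1=\sum_{j\ge0}G\circ T^j,\qquad\phi_2=(f_+-\phi_1)\circ\sigma_+^{-1}.
$$

The series is dominated by a telescoping one, so $|\phi_1|\le C\varepsilon$. Each iterate $T^j$ is convex. Therefore, almost everywhere,

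$$
\sum_{j\ge0}(T^j)'(t)\le\sum_{j\ge0}\frac{T^{j-1}(t)-T^j(t)}{T^{-1}(t)-t}\le\frac C{t(1-t)} .
$$

This gives the bounds on $\phi_1$, and those on $\phi_2$ follow.

The required identity holds on the upper boundary by definition. On the lower boundary,

$$
\phi_1(t)+\phi_2(\sigma_-(t))=\phi_1(t)-\phi_1(T(t))+f_+(T(t))=f_-(t).\qquad∎
$$

### A.5 Proof of Lemma 5.4

Choose a smooth bump $y_1$ supported in $\{x_2<0,\ |x|<\frac12\}$ with $K_\theta y_1(0)=b$. We take its support so small that it misses the other measured lines through the origin. For $L\ge2$ and $M>2\|\nabla y_1\|_\infty$, put

$$
y=My_0+y_1,\qquad y_0=\operatorname{sgn}(x_2)\,\big(1-|x_2|-|x_1|/L\big)_+ .
$$

Then $y\ge0$ on $\{x_2>0\}$. The function $y_0$ is odd, so its integrals over lines through the origin vanish. It is Lipschitz in $x_1$, so its projections in non-horizontal directions are Lipschitz.

The support of $y$ lies in a rhombus of area $2L$, on which $\partial_2y\le-M/2$ away from the axis. By (2.2),

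$$
Q(y)\le\frac1M\int(\partial_1y)^2\le\frac{4M}L+\frac2M\|\partial_1y_1\|_2^2 .
$$

Choose $M$ large, and then $L$ large. ∎
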